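# Preventing Arbitrage from Collusion by Scoring Independent Events Together

Claude

*Autonomous unpublished manuscript*

## Abstract

We study whether a principal can stop forecasters from colluding for a riskless profit while paying each by a scoring rule that sees only their own report. For one binary event, Freeman et al. (2020) showed that a proper rule that does so for coalitions of all sizes offers at most two choices. We show that this barrier disappears when agents forecast enough binary events that they regard as independent. First, for three or more such events, we give an explicit, continuous, strictly proper rule that is arbitrage free for any number of agents. For 22 or more, we give one that also pays between zero and the average Brier score and makes every misreport at least as costly as that score does. Second, we characterize the sets of beliefs over finitely many outcomes that admit a strictly proper arbitrage-free rule. It follows that for two independent events such rules exist, but none is continuous.

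## 1 Introduction

A principal asks two agents for the probability of rain in each of three distant cities, and pays each agent the average of their three Brier (1950) scores. One agent puts every probability at $0.25$ and the other at $0.75$. If both are honest, they earn $\$1.375$ between them, whatever the weather. If both report $0.5$ instead, they earn $\$1.50$, again whatever the weather. The principal pays more and never learns that the agents disagree. French (1985) noticed this kind of riskless collusion. Chun and Shachter (2011) named it *arbitrage* and found it in many standard mechanisms.

Freeman et al. (2020) determined what a scoring rule can do about arbitrage when there is one binary event. A weakly proper rule resists coalitions of every size if and only if it offers at most two pairs of contingent payments (their Theorem 4). To reach strict properness, they made each payment depend on everyone's reports. Their mechanism needs reports bounded away from $0$ and $1$ and can require enormous payments, and they asked whether good incentives can be had on a reasonable budget.

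Neyman and Roughgarden (2022) removed the restriction on reports. With $n$ agents, their mechanism has the incentives of the quadratic score, but its payments span a range of order at least $n^2$. Scaled to a fixed budget per agent, its incentives are $O(1/n^2)$. Edwards (2024) proposes randomized mechanisms, which also score agents against one another.

We return to plain scoring rules and use the fact that a principal usually has several questions. Suppose there are $k$ binary events, which each agent regards as independent. Say that a rule has *strength* $c$ if every misreport costs at least $c$ times what it would under the average Brier score. With payments in $[0,1]$, no rule has strength above $1$, even if collusion is ignored. Let $c_k$ be the supremum of the strengths of scoring rules that pay in $[0,1]$ and are arbitrage free for every number of agents. We prove that

$$c_1=c_2=0,\qquad c_k\ge \frac{k-2}{k-1}\ \text{ for } k\ge3,\qquad c_k=1\ \text{ for } k\ge 22,$$

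where $c_1=0$ is due to Freeman et al. Three events are therefore necessary and sufficient for positive strength, and from 22 events on, preventing arbitrage costs no strength at all.

First, in Sections 3 and 4, we construct the rules. They are deterministic,¹ accept all reports in $[0,1]^k$, and do not depend on $n$. Unlike the mechanism of Neyman and Roughgarden, they need an assumption on beliefs. With finitely many outcomes, some such assumption is unavoidable for a scoring rule. It need not apply to the questions of interest, since three independent side events can protect any finite forecasting task.

Second, in Section 5, we characterize the sets of beliefs over finitely many outcomes that admit a strictly proper arbitrage-free rule. The characterization explains the two choices of Freeman et al. and yields our impossibility results for two events. We also show that for a real-valued outcome, such a rule exists with no assumption on beliefs.

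¹If an arbitrage must also succeed for every toss of a coin held by the principal, the problem is trivial: negate all Brier payments with probability $1/3$. But a coalition that averages over this coin, whose odds are known, can still arbitrage.

## 2 Preliminaries

Let $\Omega$ be a set of at least two *outcomes*, finite until Section 5.3. Beliefs and reports come from a set $\mathcal P$ of at least two distributions on $\Omega$. A *scoring rule* $s$ pays $s(q,x)\in\mathbb R$ for report $q$ and outcome $x$. We write $s(q;p)$ for the expected payment when the outcome has distribution $p$. The rule is *weakly proper* if $s(p;p)\ge s(q;p)$ for all $p,q\in\mathcal P$, and *strictly proper* if, in addition, equality holds only for $q=p$.

When $n$ agents change their reports from $p^1,\dots,p^n$ to $q^1,\dots,q^n$, their *gain* is the function

$$D(x)=\sum_{i=1}^n\big(s(q^i,x)-s(p^i,x)\big).$$

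A gain is an *arbitrage* if it is nonnegative everywhere and positive somewhere. The rule is *arbitrage free* if no gain, for any $n$, is an arbitrage. This is the sense of the term in Theorem 4 of Freeman et al. (2020).

**Independent events.** In our main setting, $\Omega=\{0,1\}^k$ and $\mathcal P$ is the set of product distributions, which we identify with their means $p\in[0,1]^k$. A rule has *strength* $c$ if

$$s(p;p)-s(q;p)\ge \frac ck\,\|p-q\|^2\quad\text{for all } p,q\in[0,1]^k .$$

The average Brier score $B(q,x)=1-\|x-q\|^2/k$ satisfies this with equality for $c=1$. Taking $p=\mathbf 1$ and $q=\mathbf 0$ shows that payments in $[0,1]$ force $c\le1$.

**Pivots.** A distribution $\pi$ on $\Omega$, not necessarily in $\mathcal P$, is a *pivot* of $s$ if $s(q;\pi)$ is the same for every report $q$. Equivalently, every gain has mean zero under $\pi$. The following is a version of the fundamental theorem of asset pricing (Harrison and Pliska 1981), adjusted for the fact that agents come in whole numbers.

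**Lemma 1.** *(a) A rule that has a pivot with full support is arbitrage free. (b) An arbitrage-free rule has a pivot that is not a point mass. (c) If $\mathcal P$ is path connected, a continuous arbitrage-free rule has a pivot with full support.*

*Proof.* Part (a) holds because an arbitrage has positive mean under any distribution with full support.

For the rest, we use two theorems of the alternative for a linear subspace $W\subseteq\mathbb R^\Omega$. If $W$ has no strictly positive vector, some distribution is orthogonal to $W$ (Gordan). If $W$ has no nonzero nonnegative vector, some distribution with full support is orthogonal to $W$ (Stiemke).

The gains form an additive group. Let $W$ be its real span. Rational combinations of gains are dense in $W$, and each is a positive multiple of a gain. If $s$ is arbitrage free, $W$ therefore has no strictly positive vector, and a pivot $\pi$ exists. If $\pi$ is the point mass at $z$, then all gains vanish at $z$. The same argument on $\Omega\setminus\{z\}$ then gives a pivot supported there, and the average of the two pivots proves (b).

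In (c), the group of gains is path connected, since we can move each $q^i$ continuously to $p^i$. A path-connected subgroup of a Euclidean space is a linear subspace (Yamabe 1950). So every vector of $W$ is a gain, and Stiemke's theorem applies. $\square$

An agent who believes a pivot is indifferent among all reports. Hence no arbitrage-free rule can give strict incentives under every distribution on $\Omega$.

## 3 An Arbitrage-Free Rule for Three or More Events

In this section we build a rule whose pivot makes the events positively correlated, so that no agent believes it. We start from two penalties, the sum of the squared errors and the square of the summed errors:

$$A(q,x)=\sum_{j}(x_j-q_j)^2,\qquad T(q,x)=\Big(\sum_j (x_j-q_j)\Big)^2 .$$

For $\theta\in[0,1]$, let $L_\theta=(1-\theta)A+\theta T$. We also write

$$V(q)=\sum_j q_j(1-q_j),\qquad M(q)=\Big(\sum_j q_j-\frac k2\Big)^2,$$

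and note that $V(q)\le k/4$.

**Lemma 2.** *If $X_1,\dots,X_k$ are independent with means $p$, then*

$$\mathbb E\,L_\theta(q,X)=V(p)+(1-\theta)\|p-q\|^2+\theta\Big(\sum_j(p_j-q_j)\Big)^2 .$$

*Proof.* Each expected square is a variance plus a squared bias, and $\operatorname{Var}\sum_jX_j=\sum_j\operatorname{Var}X_j=V(p)$. $\square$

A truthful agent expects the penalty $V(p)$ whatever $\theta$ is, and no report does better. We may therefore let $\theta$ *depend on the report* in any way we like. Hartline, Hu, and Wu (2025) use the same additivity of variances to design truthful calibration measures whose bins depend on the report. We spend this freedom on creating a pivot.

For $0<\rho<1$, define a distribution $\pi_\rho$ on $\{0,1\}^k$ as follows. With probability $\rho$, one fair coin decides all the events. Otherwise, each is decided by its own fair coin. Then $\pi_\rho$ has full support, all means are $1/2$, and all covariances between distinct events are $\rho/4$. Hence

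$$\mathbb E_{\pi_\rho}A=\frac k2-V(q),\qquad \mathbb E_{\pi_\rho}T=\frac k4+\frac{\rho k(k-1)}4+M(q).$$

With $R=\frac k4\big(\rho(k-1)-1\big)$, this gives

$$\mathbb E_{\pi_\rho}L_\theta=\frac k2-V(q)+\theta\,\big(R+V(q)+M(q)\big). \tag{1}$$

To bound payments, we pair each outcome $x$ with its opposite $\bar x=\mathbf 1-x$. Expanding the squares gives

$$A(q,x)+A(q,\bar x)=k-2V(q), \tag{2}$$

$$T(q,x)+T(q,\bar x)=2M(x)+2M(q)\le \frac{k^2}2+2M(q). \tag{3}$$

By the two expectations above, the right-hand sides satisfy

$$(1-\theta)\big(k-2V(q)\big)+\theta\Big(\frac{k^2}2+2M(q)\Big)=2\,\mathbb E_{\pi_\rho}L_\theta+\frac{\theta(1-\rho)k(k-1)}2. \tag{4}$$

Now take $\frac1{k-1}<\rho<1$, which is possible when $k\ge3$. Then $R>0$, and we define

$$B^\rho(q,x)=1-\frac\rho k\,L_{\theta(q)}(q,x),\qquad \theta(q)=\frac{V(q)}{R+V(q)+M(q)} .$$

Colluders profit under the Brier score by moving their reports toward the middle. Under $B^\rho$, middling reports put more weight on $T$, which punishes them heavily when all events resolve the same way.

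**Theorem 3.** *For $k\ge3$ independent events and $\frac1{k-1}<\rho<1$, the rule $B^\rho$ is continuous, pays in $[0,1]$, has strength $\rho-\frac1{k-1}$, and is arbitrage free. Moreover, every gain $D$ satisfies*

$$\max_x D(x)\le \frac{3}{\min\{\rho,1-\rho\}}\,\max_x\big(-D(x)\big).$$

*Proof.* Continuity is clear. Since $V(q)\le k/4$, we have

$$0\le\theta(q)\le\frac{k/4}{R+k/4}=\frac1{\rho(k-1)}<1 .$$

By Lemma 2, reporting $q$ with belief $p$ costs at least $\frac\rho k(1-\theta(q))\|p-q\|^2$, which gives the strength.

By (1), $\mathbb E_{\pi_\rho}L_{\theta(q)}(q,X)=k/2$ for every $q$. So $\pi_\rho$ is a pivot, and Lemma 1(a) shows that the rule is arbitrage free.

Payments lie in $[0,1]$ because, by (2)–(4),

$$0\le L_{\theta(q)}(q,x)\le L_{\theta(q)}(q,x)+L_{\theta(q)}(q,\bar x)\le k+\frac{(1-\rho)k}{2\rho}\le\frac k\rho .$$

For the last claim, let $\Lambda=\max_x(-D(x))\ge0$. Put $u(x)=4M(x)/k^2\in[0,1]$, whose mean under $\pi_\rho$ is $\mu=\rho+(1-\rho)/k$. By (2) and (3), $D(x)+D(\bar x)$ is an affine function of $u(x)$. It has mean zero, since $\pi_\rho$ is a pivot and is invariant under $x\mapsto\bar x$. Thus, for some $\beta$,

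$$-2\Lambda\le D(x)+D(\bar x)=\beta\,(u(x)-\mu),\qquad\text{and so}\qquad D(x)\le\Lambda+\beta\,(u(x)-\mu).$$

Suppose $\beta\le0$. Taking $x=\mathbf 1$ gives $|\beta|(1-\mu)\le2\Lambda$. Since $1-\mu\ge\frac23(1-\rho)$, we get $D\le\Lambda+|\beta|\mu\le2\Lambda/(1-\mu)\le3\Lambda/(1-\rho)$.

Suppose $\beta>0$. An outcome with $\lfloor k/2\rfloor$ ones has $u(x)\le1/k$, and $\mu-1/k\ge\frac23\rho$. So $\beta\le3\Lambda/\rho$, and $D\le\Lambda+\beta(1-\rho)\le3\Lambda/\rho$. $\square$

Letting $\rho\to1$ gives $c_k\ge(k-2)/(k-1)$. The last claim says that a coalition must put at risk a fixed fraction of what it can win, regardless of $n$ and $k$.

**Example 1.** Take the agents from the introduction, with $k=3$ and $\rho=2/3$, so that $R=1/4$. Both honest reports have $\theta=9/22$. The pair earns $41/33\approx1.24$ if the three events resolve the same way, and $53/33\approx1.61$ otherwise. If both report $(0.5,0.5,0.5)$, then $\theta=3/4$, and the totals become $7/6\approx1.17$ and $11/6\approx1.83$. Each agent believes that this collusion loses money with probability $7/16$.

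We close the section by weakening the independence assumption in two ways. First, suppose that an agent's belief has means $p$ and total covariance $C=\sum_{i\ne j}\operatorname{Cov}(X_i,X_j)$. The formula in Lemma 2 then acquires only the extra term $\theta C$. Comparing an optimal report $q$ with the report $p$ gives $(1-\theta(q))\|q-p\|^2\le(\theta(p)-\theta(q))C$, and hence

$$\|q-p\|^2\le\frac{|C|}{\rho(k-1)-1}.$$

So pairwise independence suffices for $B^\rho$, and a small total covariance causes only a small misreport.

Second, suppose that the principal cares about a variable $Z$ with finitely many values, such as a list of arbitrarily correlated events. Let $r$ be any strictly proper rule for $Z$ with positive payments. The principal adds three side events, collects a report $q$ on them and a report $Q$ on $Z$, and pays

$$\big(\tfrac32-L_{\theta(q)}(q,x)\big)\cdot r(Q,z), \tag{5}$$

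with $k=3$ and $\rho=2/3$. This rule also bounds the gain–loss ratio (Bernardo and Ledoit 2000) of collusion under the agents' own beliefs. Write $D^+$ and $D^-$ for the positive and negative parts of $D$.

**Corollary 4.** *If agents regard $X_1,X_2,X_3,Z$ as independent, then rule (5) is strictly proper and arbitrage free. Under any such belief with $p\in[\epsilon,1-\epsilon]^3$, every gain satisfies $\mathbb E D^-\ge\frac{\epsilon^3}9\,\mathbb E D^+$.*

*Proof.* The expected payment is the product of the expectations of the two factors. The first is uniquely maximized by the truth, where it equals $\frac32-V(p)>0$. The second is positive and uniquely maximized by the truth. So the rule is strictly proper.

For each fixed $z$, every payment has mean zero when $x$ is drawn from $\pi_{2/3}$, and hence so does every gain. The probabilities of $\pi_{2/3}$ are $1/24$ and $9/24$, so $\sum_xD^+(x,z)\le9\sum_xD^-(x,z)$. This rules out arbitrage. It also gives the last claim, because the belief assigns each $x$ a probability between $\epsilon^3$ and $1$, independently of $Z$. $\square$

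## 4 An Arbitrage-Free Rule of Optimal Strength

The rule $B^\rho$ gives up part of the Brier penalty to make room for $T$. To reach strength $1$, we keep the whole Brier penalty and add a second one. This looks incompatible with nonnegative payments, because an agent who is certain and wrong about every event already receives $0$. However, that agent is exactly right about *whether any two events agree*. So we apply the second penalty to those derived events.

Let $k\ge22$ and $m=\lfloor k/2\rfloor$. Define $w:[0,1]^k\to[0,1]^m$ by

$$w_j(q)=q_{2j-1}+q_{2j}-2q_{2j-1}q_{2j}.$$

For an outcome $x$, the bit $w_j(x)$ records whether the events in pair $j$ differ. Under belief $p$, these $m$ bits are independent with means $w(p)$. When the notation and formulas of Section 3 are applied to vectors of length $m$, we read $m$ in place of $k$. Set

$$\gamma=\frac5{21},\qquad \rho=1-\frac1{10(m-1)},\qquad R=\frac m4\big(\rho(m-1)-1\big)=\frac{m(m-2.1)}4,$$

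and define

$$B^+(q,x)=B(q,x)-\frac\gamma k\,L_{\theta(q)}\big(w(q),w(x)\big),\qquad \theta(q)=\frac{V(q)/\gamma+V(w(q))}{R+V(w(q))+M(w(q))}.$$

**Theorem 5.** *For $k\ge22$ independent events, the rule $B^+$ is continuous, has strength $1$, and is arbitrage free. Its payments satisfy $0\le B^+(q,x)\le B(q,x)\le1$.*

*Proof.* Continuity is clear. Since $m\ge11$, we have $4.2(2m+1)\le m(m-2.1)$. Hence $V(q)/\gamma\le k/(4\gamma)\le R$, and so $\theta(q)\in[0,1]$. The added penalty is thus nonnegative, which gives $B^+\le B$. By Lemma 2, its expectation is minimized by truthful reporting. So $B^+$ inherits strength $1$ from $B$.

For arbitrage freeness, define $\pi$ by drawing $y\in\{0,1\}^m$ from $\pi_\rho$ and then drawing $x$ uniformly subject to $w(x)=y$. This distribution has full support, and every event has probability $1/2$. Thus $\mathbb E_\pi A(q,X)=k/2-V(q)$, while (1) gives

$$\mathbb E_\pi L_{\theta(q)}\big(w(q),w(X)\big)=\frac m2+\frac{V(q)}\gamma. \tag{6}$$

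The terms in $V(q)$ cancel in $B^+(q;\pi)$. So $\pi$ is a pivot, and Lemma 1(a) applies.

It remains to show that $B^+\ge0$. Fix $q$ and $x$, and abbreviate

$$\theta=\theta(q),\qquad a=A(w(q),w(x)),\qquad t=T(w(q),w(x)),\qquad t^*=\frac{m^2}2+2M(w(q)).$$

We have $t\le ma$ by Cauchy–Schwarz and $t\le t^*$ by (3). Let $K=(1-\theta)\frac m2+\theta t^*$. Since $\frac m2\le m-2V(w(q))$, equations (4) and (6) give $K\le m+2V(q)/\gamma+m/20$. That is,

$$\gamma K\le2V(q)+\frac m4 .$$

We claim that

$$\gamma\big((1-\theta)a+\theta t\big)\le2V(q)+\frac a2. \tag{7}$$

*Case 1:* $a\le m/2$. Put $\lambda=2a/m\le1$. Then $a=\lambda m/2$ and $t\le\lambda m^2/2\le\lambda t^*$. So the left side of (7) is at most $\lambda\gamma K\le2V(q)+\lambda m/4$, which is the right side.

*Case 2:* $a>m/2$. Since $t\le t^*$, the left side of (7) is at most $\gamma K+\gamma(a-m/2)$. As $\gamma\le1/2$, this is at most $2V(q)+a/2$.

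Finally, $w(x)=w(\bar x)$, and $w_j$ is $1$-Lipschitz in each of its two arguments. Therefore

$$|w_j(x)-w_j(q)|\le|\bar x_{2j-1}-q_{2j-1}|+|\bar x_{2j}-q_{2j}| .$$

Squaring and summing gives $a\le2A(q,\bar x)$. By (7) and (2),

$$k\big(1-B^+(q,x)\big)\le A(q,x)+2V(q)+A(q,\bar x)=k. \qquad\square$$

## 5 Arbitrage-Free Rules for General Sets of Beliefs

We now ask which feature of independent events made these constructions possible, and whether fewer than three events would do.

### 5.1 A Characterization

Call a distribution $\pi\notin\mathcal P$ a *viewpoint* of $\mathcal P$ if every ray starting at $\pi$ contains at most one point of $\mathcal P$. Seen from a viewpoint, no belief hides another.

**Theorem 6.** *Let $\Omega$ be finite. Every pivot of a strictly proper rule on $\mathcal P$ is a viewpoint of $\mathcal P$. A strictly proper arbitrage-free rule on $\mathcal P$ exists if and only if $\mathcal P$ has a viewpoint that is not a point mass. In that case, the rule can be chosen to pay in $[0,1]$.*

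*Proof.* Let $\pi$ be a pivot of a strictly proper rule $s$. Then $\pi\notin\mathcal P$, since an agent with belief $\pi$ would be indifferent among all reports. Suppose $p=\lambda q+(1-\lambda)\pi$ with $p,q\in\mathcal P$ and $0<\lambda<1$. The gain $D=s(p,\cdot)-s(q,\cdot)$ satisfies $\mathbb E_pD=\lambda\,\mathbb E_qD$, but strict properness requires $\mathbb E_pD>0>\mathbb E_qD$. So $\pi$ is a viewpoint. Together with Lemma 1(b), this proves necessity.

For sufficiency, let $\pi$ be a viewpoint that is not a point mass, and let $F=\{f\in\mathbb R^\Omega:\mathbb E_\pi f=0\}$. For distinct $p,q\in\mathcal P$, put

$$g=\frac{p-\pi}{\|p-\pi\|}-\frac{q-\pi}{\|q-\pi\|}.$$

The two unit vectors differ, so $\langle g,p-\pi\rangle>0>\langle g,q-\pi\rangle$. Thus $f=g-\mathbb E_\pi g$ lies in $F$ and satisfies

$$\mathbb E_pf>0>\mathbb E_qf. \tag{8}$$

Fix an outcome $z$ with $\pi(z)>0$. Because $\pi$ is not a point mass, the vectors with $f(z)\ne0$ are dense in $F$. Choose a dense sequence $f_1,f_2,\dots$ of them. Condition (8) is open, so for each pair $p\neq q$ it holds for some $f_j$. This remains true if each $f_j$ is rescaled by a positive factor.

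We rescale the $f_j$ one at a time so that the numbers $f_j(z)$ are linearly independent over $\mathbb Q$ and

$$\|f_{j+1}\|_\infty\le\min\Big\{\frac{\|f_j\|_\infty}2,\ \frac{\eta_j}{3j}\Big\}.$$

Here $\eta_j>0$ is the minimum of $|\sum_{i\le j}b_if_i(z)|$ over nonzero integer vectors $b$ with all $|b_i|\le j$. Such a rescaling exists because, at each step, independence excludes only countably many factors.

Now add up countably many 2-choice rules:

$$s(q,x)=\sum_{j:\ \mathbb E_qf_j>0}f_j(x).$$

The series is uniformly bounded, so an affine rescaling puts payments in $[0,1]$. A truthful agent receives exactly those $f_j$ that they value positively. By (8), any misreport forfeits at least one of them. So $s$ is strictly proper.

A gain of $n$ agents has the form $D=\sum_ib_if_i$ with integers $|b_i|\le n$. If $D\ne0$, pick $j\ge n$ such that $b_1,\dots,b_j$ are not all zero. Then

$$|D(z)|\ge\eta_j-j\sum_{i>j}\|f_i\|_\infty\ge\eta_j-\tfrac23\eta_j>0 .$$

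Since $\mathbb E_\pi D=0$ and $\pi(z)>0$, the gain is negative somewhere. $\square$

For one binary event, only two rays leave a pivot, and they correspond to the two choices of Freeman et al. Rules organized around rays from one distribution also appear in Hartline et al. (2020), where that distribution is a prior and the goal is to reward effort.

### 5.2 Two Events

Two independent events are a borderline case. They have viewpoints, but only on the boundary of the simplex.

**Theorem 7.** *For two independent events, strictly proper arbitrage-free rules with payments in $[0,1]$ exist. However, no strictly proper arbitrage-free rule is continuous, and no arbitrage-free rule with bounded payments has positive strength.*

*Proof.* We first find the viewpoints. A distribution $P$ on $\{0,1\}^2$ is a product if and only if $\det P=P_{00}P_{11}-P_{01}P_{10}$ is zero.

Let $\pi$ be a viewpoint. After relabeling the outcomes of one event if necessary, $\det\pi>0$, so $\pi_{00},\pi_{11}>0$. Let $\delta_{10}$ be the point mass at $10$, which is a product. If $\pi_{01}>0$, then $\det(\pi+t\delta_{10})=\det\pi-t\pi_{01}$ vanishes for some $t>0$. After normalizing, this gives a product strictly between $\pi$ and $\delta_{10}$, a contradiction. So $\pi_{01}=0$, and likewise $\pi_{10}=0$.

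Conversely, let $\pi$ have support $\{00,11\}$. For a product $Q$ and $0\le t<1$,

$$\det\big((1-t)\pi+tQ\big)=(1-t)^2\pi_{00}\pi_{11}+t(1-t)(\pi_{00}Q_{11}+\pi_{11}Q_{00})>0,$$

so $\pi$ is a viewpoint. Theorem 6 now gives existence. Since no viewpoint has full support, Lemma 1(c) and Theorem 6 rule out continuity.

For the last claim, let $s$ be arbitrage free with strength $c>0$. It has a pivot $\pi$, which is a viewpoint, so we may assume that its support is $\{00,11\}$. With $\kappa=\pi_{11}/\pi_{00}$, every gain satisfies $D(00)+\kappa D(11)=0$.

For $j\ge0$, let $p^j$ be the belief that gives odds $2^{-j}$ to the first event and $\kappa2^j$ to the second. Its probabilities for $00,11,10,01$ are proportional to $1,\kappa,2^{-j},\kappa2^j$. So for every gain $D$,

$$\mathbb E_{p^j}D=\Pr\nolimits_{p^j}(01)\cdot\Big(D(01)+\frac{4^{-j}}\kappa D(10)\Big).$$

Take $D=s(p^j,\cdot)-s(p^{j+1},\cdot)$. The probabilities of the first event under the two beliefs differ by $\frac1{2^j+1}-\frac1{2^{j+1}+1}\ge2^{-j}/6$. Strength at $p^j$ and properness at $p^{j+1}$ therefore give

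$$D(01)+\frac{4^{-j}}\kappa D(10)\ge\frac{c\,4^{-j}}{72},\qquad D(01)+\frac{4^{-j-1}}\kappa D(10)\le0 .$$

Subtracting yields $D(10)\ge c\kappa/54$. Thus $s(p^j,10)$ falls by at least $c\kappa/54$ each time $j$ increases, and the payments are unbounded. $\square$

In particular, $c_2=0$.

### 5.3 Real-Valued Outcomes

With finitely many outcomes, we must restrict beliefs so that nobody believes the pivot. On the real line a pivot need not exist, and no restriction is necessary. We apply the spherical score (see Gneiting and Raftery 2007) to characteristic functions.

**Theorem 8.** *Let $\mathcal P$ be the set of all Borel distributions on $\mathbb R$. There is a strictly proper rule on $\mathcal P$, bounded and continuous in the outcome, under which every gain satisfies $\sup_xD(x)=-\inf_xD(x)$. In particular, the rule is arbitrage free.*

*Proof.* Choose a dense sequence of reals $t_1,t_2,\dots$ that is linearly independent over $\mathbb Q$. To do so, enumerate the open intervals with rational endpoints, and pick from each a point outside the rational span of the earlier ones. For bounded functions $f,g:\mathbb R\to\mathbb C$, let

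$$\langle f,g\rangle=\sum_{j\ge1}2^{-j}\operatorname{Re}\big(\overline{f(t_j)}\,g(t_j)\big).$$

Let $\varphi_Q(t)=\int e^{ity}\,dQ(y)$ and $e_x(t)=e^{itx}$, and define

$$s(Q,x)=\frac{\langle\varphi_Q,e_x\rangle}{\sqrt{\langle\varphi_Q,\varphi_Q\rangle}}\in[-1,1].$$

The denominator is positive because $\varphi_Q$ is continuous and $\varphi_Q(0)=1$. The numerator converges uniformly in $x$, so it is continuous.

Under belief $P$, the expected numerator is $\langle\varphi_Q,\varphi_P\rangle$. By Cauchy–Schwarz, $s(Q;P)\le s(P;P)$, with equality only if $\varphi_Q=\lambda\varphi_P$ at every $t_j$ for some $\lambda>0$. By continuity, this identity then holds everywhere. Evaluating at $0$ gives $\lambda=1$, so $Q=P$.

Every gain has the form $D(x)=\operatorname{Re}\sum_ja_je^{it_jx}$ with $\sum_j|a_j|<\infty$. Kronecker's theorem says that, for rationally independent $t_1,\dots,t_J$, the points $(e^{it_1x},\dots,e^{it_Jx})$ with $x\in\mathbb R$ are dense in the $J$-dimensional torus. Letting $J\to\infty$ gives $\sup D=\sum_j|a_j|=-\inf D$. $\square$

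## 6 Conclusion

We have shown that the two-choice barrier for arbitrage-free scoring rules can be overcome by scoring independent events together. Three such events are the fewest that allow a continuous strictly proper rule, or positive strength with bounded payments. With 22 or more, a principal can prevent arbitrage while keeping the full incentives of the Brier score and never paying more than it does.

Our guarantee concerns riskless profit. A coalition may still gain in expectation, as the pair in Example 1 does. For large $k$, and for the rule of Theorem 8, the outcomes in which a coalition loses may also be very unlikely. Corollary 4 bounds expected losses as well, and we do not know the best tradeoff between a bound of that kind and strength.

The value of $c_k$ for $3\le k\le21$ also remains open. We have not optimized the threshold 22, and we do not know whether $c_3=1$.

## References

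- Bernardo, A. E., and Ledoit, O. 2000. Gain, loss, and asset pricing. *Journal of Political Economy* 108(1):144–172.
- Brier, G. W. 1950. Verification of forecasts expressed in terms of probability. *Monthly Weather Review* 78:1–3.
- Chun, S., and Shachter, R. D. 2011. Strictly proper mechanisms with cooperating players. In *Proceedings of the 27th Conference on Uncertainty in Artificial Intelligence (UAI)*, 125–134.
- Edwards, J. 2024. Strictly proper scoring mechanisms without expected arbitrage. arXiv:2409.07046.
- Freeman, R.; Pennock, D. M.; Peters, D.; and Waggoner, B. 2020. Preventing arbitrage from collusion when eliciting probabilities. In *Proceedings of the 34th AAAI Conference on Artificial Intelligence (AAAI)*, 1958–1965.
- French, S. 1985. Group consensus probability distributions: A critical survey. *Bayesian Statistics* 2:183–202.
- Gneiting, T., and Raftery, A. E. 2007. Strictly proper scoring rules, prediction, and estimation. *Journal of the American Statistical Association* 102(477):359–378.
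- Harrison, J. M., and Pliska, S. R. 1981. Martingales and stochastic integrals in the theory of continuous trading. *Stochastic Processes and their Applications* 11(3):215–260.
- Hartline, J. D.; Hu, L.; and Wu, Y. 2025. A perfectly truthful calibration measure. arXiv:2508.13100.
- Hartline, J. D.; Li, Y.; Shan, L.; and Wu, Y. 2020. Optimization of scoring rules. arXiv:2007.02905.
- Neyman, E., and Roughgarden, T. 2022. Strictly proper contract functions can be arbitrage-free. In *Proceedings of the 36th AAAI Conference on Artificial Intelligence (AAAI)*, 5150–5155.
- Yamabe, H. 1950. On an arcwise connected subgroup of a Lie group. *Osaka Mathematical Journal* 2:13–14.
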